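\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uf}{\underline{f}}
\newcommand{\uu}{\underline{u}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Utility maximization when the volatility kernel moves]{Stability and sensitivity of expected utility maximization with random endowment when the volatility kernel moves}
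\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study utility maximization from terminal wealth with a bounded random endowment, in an incomplete Brownian market with bounded coefficients and uniformly nondegenerate volatility. The utility is an Inada function on the half line with power bounds at zero and at infinity. The volatility is perturbed with no condition on its kernel. We show that after a generic perturbation, or after adding a small multiple of almost any Brownian path, the subhedging price of the endowment equals its conditional essential infimum. It follows that the lower semicontinuous envelope of the value function is the value under a no-borrowing constraint, and that the problem is stable exactly where this constraint costs nothing. Deterministic perturbations with a concave modulus of continuity $\rho$ produce this envelope for all endowments if and only if $\int_0\rho(h)h^{-3/2}\dd h=\infty$. We also prove that the envelope is continuously Fr\'echet differentiable in the initial wealth, the drift and the volatility, and we compute its derivative. The main tool represents any change of measure with bounded drift as an exact mixture of approximate martingale measures of nearby models.
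\end{abstract}

\maketitle

\section{Introduction}

Expected utility maximization in continuous time goes back to Merton \cite{Merton}. Existence and duality in incomplete markets were settled by Kramkov and Schachermayer \cite{KS}, and by Cvitani\'c, Schachermayer and Wang \cite{CSW} for an agent who also receives a bounded random endowment. The coefficients of a market model have to be estimated, so one also needs to know how the optimal value depends on them. Continuity in the market price of risk was obtained in \cite{LZ}. Continuity under equivalent changes of the reference measure, with an endowment, was obtained in \cite{KZ}. Expansions of the value without endowment can be found in \cite{LMZ,MS19,MS24}. The expansion under drift and volatility uncertainty in \cite{BNP} allows for a claim, but concerns bounded strategies, invertible volatility and objectives that are finite on the whole real line.

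Backhoff Veraguas and Silva \cite{BS} differentiated the value in the drift and the volatility of an incomplete Brownian model. They distinguish \emph{weak} perturbations, which act through a Girsanov change of measure, from \emph{strong} ones, which act on the wealth equation. Their analysis requires the kernel of the volatility matrix to stay fixed, that is, the unhedgeable directions of the noise must be known exactly. General perturbations are left open there, with a pointer to Weston \cite{Weston}. She considered power utility, a Heston-type model and a claim that is replicable for just one value of a correlation parameter. She proved that the value can jump at that correlation, and that its limit is the value of a constrained problem. Her positive results concern utilities on the real line. On the half line, it has remained unclear which models are stable, how large the jump can be, and what replaces the derivative.

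In this article we answer these questions for bounded coefficients, uniformly nondegenerate volatility, a bounded endowment $f$, and Inada utilities with power bounds. No Markovian structure is assumed, and $f$ is only measurable. Let $u$ be the value function. Let $\uu$ be the value for an agent who may borrow only against the part of $f$ that is already certain. We prove the following.
\begin{enumerate}
\item For generic volatilities, any strategy that ends up solvent obeys this borrowing constraint, so $u=\uu$. The same holds after adding to a given volatility a small multiple of almost any Brownian path, although the agent knows that path in advance (Theorem \ref{th:collapse}).
\item The function $u$ is upper semicontinuous in the model, and $\uu$ is its lower semicontinuous envelope. Hence $u$ is continuous at a model if and only if $u=\uu$ there. Deterministic perturbations that are small in the $\alpha$-H\"older norm produce the envelope for all $f$ if and only if $\alpha\le1/2$, and there is an exact integral test for general moduli (Theorem \ref{th:stability}).
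\item The envelope $\uu$ is of class $C^1$ on the whole space of models, with an explicit derivative (Theorem \ref{th:C1}).
\end{enumerate}
Thus the ability to borrow against a hedgeable endowment does not survive a typical error in the volatility with the regularity of a diffusion, however small the error is.

Trivial arbitrage bounds are known in several special situations. Hubalek and Schachermayer \cite{HS} found them for options on a nontraded asset that is imperfectly correlated with a traded one. In \cite{CPT,DN}, buy-and-hold strategies are shown to be optimal superhedges in rich stochastic volatility models. These results exploit the structure of the claim or of the model, whereas here both are arbitrary within the above class. That the lower bound of the endowment acts as a hidden constraint was observed in \cite{LSZ,Weston}. Problems with borrowing constraints are studied, for a fixed model, in \cite{HP,EKJ,MS20}.

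Our method links the two kinds of perturbation in \cite{BS}. We show that a weak perturbation of any size is an exact mixture of approximate martingale measures of very small strong perturbations. The mixture is built by splitting the measure at successive dyadic scales. One such splitting is a continuous-time form of the device of Aumann and Maschler \cite{AM}. It also resembles the inconspicuous insider of \cite{Back}, whose drift vanishes on average.

Section \ref{sec:problem} contains the setting, the results and two counterexamples. The mixture is constructed in Section \ref{sec:mixture}. In Section \ref{sec:sens} we differentiate $\uu$ and prove the stability theorem. Section \ref{sec:final} discusses consequences and limitations, and the appendix contains two elementary lemmas.

\section{Problem statement}\label{sec:problem}

We begin with the notation. Fix $T>0$ and integers $n>d\ge1$. Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F_T,\PP)$, with completed natural filtration $\FF=\{\F_t\}_{t\le T}$. Vectors and matrices carry the Euclidean norm $|\cdot|$ and its scalar product, written with a dot. We denote by $L^\infty_\FF$ the essentially bounded progressively measurable processes, with norm $\|\cdot\|_\infty$, and by $\E$ the stochastic exponential. We set $\inf\emptyset=\infty$. For $\beta\in(L^\infty_\FF)^n$ let
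$$\textstyle \dd\PP^\beta:=\E\left(\int\beta^\top\dd W\right)_T\dd\PP,$$
and write $\EE^\beta$ for the corresponding expectation.

A \emph{model} is an element $m=(\mu,\sigma)$ of the open set
$$\cP:=\{(\mu,\sigma)\in(L^\infty_\FF)^d\times(L^\infty_\FF)^{d\times n}:\ \sigma\sigma^\top\ge cI_d\text{ a.e., for some }c>0\}.$$
The discounted returns of the $d$ assets are $\dd R_t=\mu_t\dd t+\sigma_t\dd W_t$, with $R_0=0$. We put $\sigma^+:=\sigma^\top(\sigma\sigma^\top)^{-1}$ and $\lambda:=\sigma^+\mu$. A portfolio is a progressively measurable $\pi$ with $\int_0^T|\pi_t|^2\dd t<\infty$ a.s. Its wealth is $X=x+\int\pi^\top\dd R$, and it is \emph{admissible} if $X$ is bounded below by a constant. If $\mu+\sigma\beta=0$, for instance if $\beta=-\lambda$, then $\PP^\beta$ is a martingale measure and admissible wealth processes are $\PP^\beta$-supermartingales.

We use the superhedging theorem of \cite[Section 3]{Kr} in the following form. Let $H$ be adapted, c\`adl\`ag and bounded below. If $\EE^\QQ[H_\tau]\le x$ for all equivalent local martingale measures $\QQ$ and stopping times $\tau\le T$, then some admissible $X$ with $X_0=x$ dominates $H$. Likewise, a claim that is bounded below, with expectation at most $x$ under all such $\QQ$, is dominated by some admissible $X_T$ with $X_0=x$.

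The agent is described by the following assumptions.\smallskip

\noindent{\bf(A1)} $U$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We set $U(0)=U(0+)$ and $U=-\infty$ on $(-\infty,0)$. For some $C,q>0$ and $p>1$,
$$-C(1+z^{-q})\le U(z)\le C(1+z^{1/p})\qquad\text{for all }z>0.$$
{\bf(A2)} $f\in L^\infty(\F_T)$ and $\essinf f=0$.\smallskip

Assumption {\bf(A1)} covers the logarithm, all power utilities and the class of \cite[Theorem 2.1]{BS}. The normalization in {\bf(A2)} only shifts the initial wealth. Let $\uf_t$ be the \emph{conditional essential infimum} of $f$, the largest $\F_t$-measurable random variable below $f$ (see \cite{BCJ}). It is nondecreasing in $t$, with $\uf_0=0$ and $\uf_T=f$. Since $\FF$ is right-continuous, it has a c\`adl\`ag version, which we use. The two value functions are
\begin{align*}
u(x,m)&:=\sup\{\EE[U(X_T+f)]:\ X\text{ admissible},\ X_0=x\},\\
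\uu(x,m)&:=\sup\{\EE[U(X_T+f)]:\ X\text{ admissible},\ X_0=x,\ X+\uf\ge0\text{ on }[0,T]\}.
\end{align*}
For $x>0$ we have $U(x)\le\uu\le u<\infty$; see \eqref{eq:moment} below. The endowment is a fixed random variable, and does not change with $m$.

A \emph{modulus} is a continuous, concave, nondecreasing $\rho:[0,T]\to\RR_+$ that vanishes only at $0$. Let $C^\rho$ be the Banach space of deterministic functions $A:[0,T]\to\RR^{d\times n}$ with
$$\|A\|_\rho:=\sup_t|A_t|+\sup_{s\ne t}\frac{|A_t-A_s|}{\rho(|t-s|)}<\infty.$$
The relevant condition on $\rho$ is
\begin{equation}\label{eq:dini}
\int_0^T\frac{\rho(h)}{h^{3/2}}\,\dd h=\infty.
\end{equation}
With $h_j:=T2^{-j}$, it is equivalent to $\sum_j\rho(h_j)h_j^{-1/2}=\infty$. For $\rho(h)=h^\alpha$ it means $\alpha\le1/2$.

Our first result does not involve the utility function.

\begin{theorem}\label{th:collapse}
Assume {\bf(A2)}. There is a dense $G_\delta$ subset $\G_f$ of $(L^\infty_\FF)^{d\times n}$, depending only on $f$, with the following properties.

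{\rm(i)} If $(\mu,\sigma)\in\cP$ and $\sigma\in\G_f$, then every admissible wealth process with $X_T+f\ge0$ satisfies $X+\uf\ge0$ on $[0,T]$. In particular, $u(\cdot,\mu,\sigma)=\uu(\cdot,\mu,\sigma)$ for every $U$ satisfying {\bf(A1)}.

{\rm(ii)} Let $\sigma\in(L^\infty_\FF)^{d\times n}$ and $\epsilon\ne0$. Then $\sigma+\epsilon B\in\G_f$ for Wiener-almost every path $B:[0,T]\to\RR^{d\times n}$.

{\rm(iii)} Let $\sigma\in(L^\infty_\FF)^{d\times n}$ and let $\rho$ be a modulus satisfying \eqref{eq:dini}. Then $\{A\in C^\rho:\sigma+A\in\G_f\}$ is a dense $G_\delta$ subset of $C^\rho$.
\end{theorem}

Assertion (i) says that the subhedging price of $f$ at time $t$ is $\uf_t$. Changing signs, the superhedging price of any given bounded claim is generically its conditional essential supremum. The set $\G_f$ has to depend on $f$, because every model replicates some claims. In (ii) the path $B$ is frozen, so the filtration is still $\FF$.

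The second result concerns the constrained problem.

\begin{theorem}\label{th:C1}
Assume {\bf(A1)}--{\bf(A2)}. For $(x,m)\in(0,\infty)\times\cP$, the problem defining $\uu(x,m)$ has a unique optimal portfolio $\pi$, with wealth $X$. Let $\cN$ be the set of processes $\E(\int\vartheta^\top\dd R)$ with $\vartheta\in(L^\infty_\FF)^d$. Then
\begin{equation}\label{eq:Y}
Y_t:=\esssup_{N\in\cN}\EE\bigl[U'(X_T+f)N_T/N_t\,\big|\,\F_t\bigr]
\end{equation}
is a supermartingale with a c\`adl\`ag version. Write its Doob--Meyer decomposition as $Y=Y_0+\int\zeta^\top\dd W-\Lambda$. The function $\uu$ is continuously Fr\'echet differentiable on $(0,\infty)\times\cP$, and
\begin{equation}\label{eq:derivative}
D\uu(x,m)(\Delta x,\Delta\mu,\Delta\sigma)=Y_0\Delta x+\EE\int_0^T\pi_t^\top(Y_t\Delta\mu_t+\Delta\sigma_t\zeta_t)\,\dd t,
\end{equation}
where $\EE\int_0^T|\pi_t|(Y_t+|\zeta_t|)\dd t<\infty$.
\end{theorem}

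\begin{remark}
We shall see that $Y\mu+\sigma\zeta=0$. Thus $\zeta=-Y\lambda+\zeta^0$ with $\zeta^0\in{\rm Ker}\,\sigma$, and the integrand in \eqref{eq:derivative} equals
$$Y\pi^\top(\Delta\mu-\Delta\sigma\lambda)+\pi^\top\Delta\sigma\,\zeta^0.$$
The last term vanishes under the kernel condition of \cite{BS}. It measures the effect of moving the kernel. Formula \eqref{eq:derivative} has the form suggested by the maximum principle (compare \cite{BNP}). The difficulty is that there is a state constraint, and that neither $\pi$ nor $\zeta$ is known to be square integrable.
\end{remark}

Together these results describe the stability of the original problem.

\begin{theorem}\label{th:stability}
Assume {\bf(A1)} and fix $m=(\mu,\sigma)\in\cP$.

{\rm(i)} If $f$ satisfies {\bf(A2)} and $x>0$, then
$$\liminf_{m'\to m}u(x,m')=\uu(x,m),\qquad\limsup_{m'\to m}u(x,m')\le u(x,m).$$
Hence $u(x,\cdot)$ is continuous at $m$ if and only if $u(x,m)=\uu(x,m)$. Equivalently, the unconstrained problem has an optimizer with $X+\uf\ge0$.

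{\rm(ii)} Let $\rho$ be a modulus. The identity
$$\liminf_{\|A\|_\rho\to0}u(x,\mu,\sigma+A)=\uu(x,m)$$
holds for all $f$ satisfying {\bf(A2)} and all $x>0$ if and only if $\rho$ satisfies \eqref{eq:dini}.
\end{theorem}

\subsection{Counterexamples}\label{sec:examples}

The first example shows that discontinuities occur at every model. The second proves the necessity of \eqref{eq:dini}. Both use Theorem \ref{th:C1}, whose proof does not depend on them.

\begin{proof}[Example 1]
Fix $m\in\cP$. Suppose that $\PP(f=0)>0$ and that $u(x_0,m)>-\infty$ for some $x_0<0$. The latter holds when $f$ has a positive subhedging price. We claim that $u(x,m)>\uu(x,m)$ for all small $x>0$.

Let $X$ be optimal for $\uu(x,m)$. On $\{f=0\}$ we have $\uf\equiv0$, so $X$ stays nonnegative there. Stopping $X$ when it first becomes negative gives $\EE^{-\lambda}[X_T\one_{\{f=0\}}]\le x$. Hence $X_T\one_{\{f=0\}}\to0$ in probability as $x\downarrow0$, and
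$$\partial_x\uu(x,m)=Y_0\ge\EE[U'(X_T+f)]\to\infty.$$
On the other hand, $u(\cdot,m)$ is concave and finite on $[x_0,\infty)$, so its supergradients are bounded on $[0,\infty)$. At a point where $u=\uu$, every supergradient of $u$ is one of $\uu$, and therefore equals $\partial_x\uu$. There is no such point with $x>0$ small.
\end{proof}

\begin{proof}[Example 2]
Fix $m\in\cP$ and suppose that \eqref{eq:dini} fails. We use the dyadic argument familiar from Young integration \cite{Young}. Define
$$\Gamma_t:=|W_t|+\sum_{j\ge1}\rho(h_j)\sum_{i=0}^{2^j-1}|W_{t\wedge(i+1)h_j}-W_{t\wedge ih_j}|.$$
The supremum over $t$ of the $j$-th term has expectation at most $C\rho(h_j)h_j^{-1/2}$. So the series converges uniformly a.s., and $\Gamma$ is continuous and adapted, with $\Gamma_0=0$. For $A\in C^\rho$, let $A^{(j)}$ equal $A_{ih_j}$ on $[ih_j,(i+1)h_j)$. Then $|A^{(j)}-A^{(j-1)}|\le\|A\|_\rho\,\rho(h_j)$, and telescoping gives
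\begin{equation}\label{eq:young}
\textstyle\bigl|\int_0^tA\,\dd W\bigr|\le\|A\|_\rho\,\Gamma_t.
\end{equation}
Let $R^1$ be the return of the first asset in the model $m$. Put
$$\varsigma:=\inf\{t:|R^1_t|\ge1\text{ or }\Gamma_t\ge K\}\wedge T,\qquad f:=1+R^1_\varsigma.$$
Under $\PP^{-\lambda}$, the process $R^1$ is a continuous martingale with $\langle R^1\rangle_T\ge cT$. By time change, it hits $-1$ before $1$ and before time $T$ with positive probability. Hence $\PP(f=0)>0$ for large $K$, and {\bf(A2)} holds.

Let $u_0$ be the value function without endowment. It coincides with its constrained version, so it is continuous by Theorem \ref{th:C1}. In the model $m_A:=(\mu,\sigma+A)$, by \eqref{eq:young}, $f-1$ is within $K\|A\|_\rho$ of the terminal value of a bounded gains process. Therefore
$$u_0(x+1-K\|A\|_\rho,m_A)\le u(x,m_A)\le u_0(x+1+K\|A\|_\rho,m_A).$$
It follows that $u(x,m_A)\to u(x,m)=u_0(x+1,m)$ as $\|A\|_\rho\to0$, for every $x>-1$. By Example 1, this limit exceeds $\uu(x,m)$ for small $x>0$. This $f$ also shows that Theorem \ref{th:collapse}(iii) is false without \eqref{eq:dini}.
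\end{proof}

\section{Weak perturbations as mixtures of pricing measures of nearby models}\label{sec:mixture}

We perturb the volatility by a random Schauder series. For $j\ge0$ and $0\le i<2^j$, let $I_{j,i}:=[ih_j,(i+1)h_j)$, and let $\psi_j(t):=2\,{\rm dist}(t/h_j,\mathbb{Z})$ be the tent function of level $j$. Let $\xi=(\xi_{j,i})$ be a family of $d\times n$ matrices on an auxiliary space, with law $\nu$. Write $\xi_j(t):=\xi_{j,i}$ for $t\in I_{j,i}$, and likewise for other families indexed by $(j,i)$. Set
$$A^\xi:=\sum_{j\ge0}\Delta_j,\qquad\Delta_j(t):=a_j\psi_j(t)\xi_j(t).$$
We assume the following.\smallskip

\noindent{\bf(A3)} The entries of the $\xi_{j,i}$ are i.i.d., and are either symmetric signs or standard Gaussians. Moreover, $0\le a_j\le c\,h_j^{1/2}$ for some $c$, and $\sum_ja_jh_j^{-1/2}=\infty$.\smallskip

The series then converges uniformly for $\nu$-a.e.\ $\xi$. Let $\B_s$ be the set of $\beta\in(L^\infty_\FF)^n$ that vanish on $[0,s)$.

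\begin{proposition}\label{prop:mixture}
Assume {\bf(A3)}. Let $\sigma\in(L^\infty_\FF)^{d\times n}$, $s\in[0,T)$, $\beta\in\B_s$ and $\epsilon>0$. There is a jointly measurable family $\beta^\xi\in\B_s$ such that
\begin{equation}\label{eq:mixture}
\int\PP^{\beta^\xi}\nu(\dd\xi)=\PP^\beta\qquad\text{and}\qquad\int\EE^{\beta^\xi}\Bigl[\int_0^T|(\sigma_t+A^\xi_t)\beta^\xi_t|^2\dd t\Bigr]\nu(\dd\xi)\le\epsilon.
\end{equation}
\end{proposition}

The idea is as follows. At level $j$ we add a drift of size $h_j^{-1/2}$ in the kernel of the volatility built so far. This drift is correlated with $\xi_j$ and disappears from the mixture. Multiplied by $\Delta_j$, however, it has a nonzero mean of order $a_jh_j^{-1/2}$. These means add up until they cancel $\sigma\beta$.

\begin{proof}
The construction depends on integers $j_0<J$ and on numbers $b>0$ and $\kappa\in(0,1]$, to be chosen at the end. Stochastic integrals are taken in versions that are measurable in the coefficients on which they depend \cite{SY}.

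\emph{Step 1: construction.} Put $\sigma_j:=\sigma+\sum_{l<j}\Delta_l$. Since $n>d$, its kernel is nontrivial. Let $\Pi_j$ be the orthogonal projection onto ${\rm Ker}\,\sigma_j$, divided by its rank, so that $\sigma_j\Pi_j=0$ and ${\rm tr}\,\Pi_j=1$. Define
$$r:=\sigma_{j_0}\beta\,\one_{\{|\sigma_{j_0}\beta|\le b\}},\qquad g_j(t):=\kappa a_jh_j^{-1/2}\psi_j(t)\in[0,c\kappa].$$
Let $J(t)$ be the least $j\le J$ with $\sum_{j_0\le l<j}g_l(t)\ge1$, or $J$ if there is none. Then
$$G(t):=\sum_{j_0\le j<J(t)}g_j(t)\le1+c\kappa.$$
Both $J(t)$ and $G(t)$ are deterministic.

Let $\chi_{j,i}$ be the matrix of signs of the entries of $\xi_{j,i}$, divided by the mean absolute value of one entry. Its norm is a constant, which we write as $1/(2\delta)$. For fixed matrices $M\in\RR^{d\times n}$ and $\Pi\in\RR^{n\times n}$, independence and symmetry of the entries give
\begin{equation}\label{eq:signs}
\int\chi_{j,i}\,\dd\nu=0,\qquad\int\xi_{j,i}(1+\chi_{j,i}\cdot M)\,\dd\nu=M,\qquad\int\xi_{j,i}\Pi\chi_{j,i}^\top\,\dd\nu=({\rm tr}\,\Pi)I_d.
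\end{equation}

Start with $\beta_{j_0}:=\beta$. Let $j_0\le j<J$, and suppose that $\beta_j\in\B_s$ has been defined and depends only on the coefficients of levels below $j$. Then $W^j:=W-\int\beta_j\dd t$ is a $\PP^{\beta_j}$-Brownian motion. Let $M^{j,i}$ be the $d\times n$ martingale
$$-\kappa h_j^{-1/2}\int_0^\cdot\one_{I_{j,i}}(t)\,\one_{\{j<J(t)\}}\,r_t\,(\Pi_j(t)\,\dd W^j_t)^\top,$$
stopped at the first time $\varsigma_{j,i}$ at which its norm reaches $\delta$. It depends only on levels below $j$. For $t\in I_{j,i}$ write $M^j_t:=M^{j,i}_t$ and $\varsigma_j(t):=\varsigma_{j,i}$. Define
$$L^j:=\prod_i(1+\chi_{j,i}\cdot M^{j,i}),\qquad\alpha_j(t):=-\kappa h_j^{-1/2}\,\one_{\{j<J(t),\,t<\varsigma_j(t)\}}\,\frac{\Pi_j(t)\chi_j(t)^\top r_t}{1+\chi_j(t)\cdot M^j_t}.$$
The factors of $L^j$ lie in $[1/2,3/2]$ and vary on disjoint intervals. Hence $L^j=\E(\int\alpha_j^\top\dd W^j)$. The process $\alpha_j$ is bounded, vanishes before $s$, and satisfies $\sigma_j\alpha_j=0$. Set $\beta_{j+1}:=\beta_j+\alpha_j$. Then $L^j$ is the density process of $\PP^{\beta_{j+1}}$ with respect to $\PP^{\beta_j}$. Finally let $\beta^\xi:=\beta_J$, and put $\alpha_j=0$ and $M^j=0$ for $j\ge J$.

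\emph{Step 2: the mixture.} By \eqref{eq:signs}, the average of $L^j_t$ over the coefficients of level $j$ equals one. Integrating out the levels from $J-1$ down to $j_0$ gives the first identity in \eqref{eq:mixture}.

Let $\hat\QQ$ be the joint law $\nu(\dd\xi)\PP^{\beta^\xi}(\dd\omega)$, with expectation $\hat\EE$ and $L^2$-norm $\|\cdot\|_2$. Fix $t<T$, which we now omit from the notation. Let $\HH_j$ be generated by $\F_t$ and the coefficients of levels below $j$. The same integration shows that, on $\HH_j$, the measure $\hat\QQ$ equals $\nu(\dd\xi)\PP^{\beta_{j\wedge J}}(\dd\omega)$ for $j\ge j_0$. Consequently,
\begin{equation}\label{eq:posterior}
\text{given }\HH_j,\text{ the law of }\xi_j\text{ has density }1+\chi_j\cdot M^j\text{ with respect to its law under }\nu.
\end{equation}
In particular, $\|\xi_j\|_2$ is bounded by a constant depending only on $d$ and $n$.

\emph{Step 3: the remaining drift.} In this step $C$ may depend on $b$, but not on $\kappa$, $J$, $j$ or $t$. Let $S_j:=\sum_{j_0\le l<j}\alpha_l$ and $F_j:=\Delta_jS_{j+1}$. Since $\sigma_l\alpha_l=0$, we have $(\sigma+A^\xi)\alpha_l=\sum_{j\ge l}\Delta_j\alpha_l$. Therefore
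\begin{equation}\label{eq:split}
(\sigma+A^\xi)\beta^\xi=\sum_{j\ge j_0}\Delta_j\beta+(\sigma_{j_0}\beta-r)+\Bigl(r+\sum_{j\ge j_0}F_j\Bigr).
\end{equation}
Summing a geometric series gives $|S_j|\le C\kappa h_{j\wedge J(t)}^{-1/2}$. Hence
\begin{equation}\label{eq:tail}
\sum_{j\ge J(t)}\|F_j\|_2\le C\kappa h_{J(t)}^{-1/2}\sum_{j\ge J(t)}a_j\le C\kappa.
\end{equation}
Now let $j_0\le j<J(t)$. Then $F_j$ is $\HH_{j+1}$-measurable and $\|F_j\|_2\le Cg_j$. The denominator of $\alpha_j$ cancels the density in \eqref{eq:posterior}, so \eqref{eq:signs} gives
$$\hat\EE[F_j|\HH_j]=a_j\psi_jM^jS_j-g_j\one_{\{t<\varsigma_j\}}r.$$
It\^o's isometry under $\PP^{\beta_j}$ gives $\|M^j\|_2\le C\kappa$. Also $\one_{\{t\ge\varsigma_j\}}\le|M^j|/\delta$ and $a_j\psi_j|S_j|\le Cg_j$. Thus
$$\bigl\|\hat\EE[F_j|\HH_j]+g_jr\bigr\|_2\le C\kappa g_j.$$
The differences $F_j-\hat\EE[F_j|\HH_j]$ are orthogonal, so their sum over $j_0\le j<J(t)$ has squared norm at most $C\sum g_j^2\le C\kappa$. Together with \eqref{eq:tail}, this yields
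\begin{equation}\label{eq:third}
\Bigl\|r+\sum_{j\ge j_0}F_j\Bigr\|_2\le C\sqrt\kappa+b\,|1-G(t)|.
\end{equation}

\emph{Step 4: choice of the parameters.} We make each of the three terms of \eqref{eq:split} small in $L^2(\hat\QQ\otimes\dd t)$. The first is bounded by a constant times $h_{j_0}^{1/2}$, independently of $b$, $\kappa$ and $J$. This fixes $j_0$. The second is $\HH_{j_0}$-measurable, and $\hat\QQ=\nu\otimes\PP^\beta$ on $\HH_{j_0}$. It therefore tends to zero as $b\to\infty$, independently of $\kappa$ and $J$. This fixes $b$.

For the third term, observe that for a.e.\ $t$ we have $\psi_j(t)\ge1/2$ exactly when the binary digits $j+1$ and $j+2$ of $t/T$ differ. Under normalized Lebesgue measure these events are independent, with probability $1/2$. By {\bf(A3)} and Kolmogorov's three-series theorem, $\sum_jg_j(t)=\infty$ for a.e.\ $t$. For such $t$ we have $1\le G(t)\le1+c\kappa$ once $J$ is large. By \eqref{eq:third} and dominated convergence, it suffices to choose $\kappa$ small and then $J$ large.
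\end{proof}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
For $s\in[0,T)$ define
$$\Theta_s(\sigma):=\inf_{\beta\in\B_s}\EE^\beta\Bigl[f-\uf_s+\int_0^T|\sigma_t\beta_t|^2\dd t\Bigr]\ge0.$$
Let $\G_f$ be the set where $\Theta_s=0$ for all rational $s\in[0,T)$. As an infimum of continuous functions, $\Theta_s$ is upper semicontinuous. Hence $\G_f$ is a $G_\delta$ set.

(i) Fix a rational $s$, and take $\beta_k\in\B_s$ along which the expression defining $\Theta_s(\sigma)$ tends to zero. Put
$$\beta_k':=\beta_k-\sigma^+\sigma\beta_k,\qquad\beta_k'':=\beta'_k-\lambda\one_{[s,T]}.$$
The entropy of $\PP^{\beta_k}$ relative to $\PP^{\beta_k'}$ is $\frac12\EE^{\beta_k}\int_0^T|\sigma^+\sigma\beta_k|^2\dd t$, which tends to zero. By Pinsker's inequality, $\EE^{\beta_k'}[f-\uf_s]\to0$. The density of $\PP^{\beta_k''}$ with respect to $\PP^{\beta_k'}$ has second moment at most $\exp(T\|\lambda\|_\infty^2)$. Since $f-\uf_s$ is bounded and nonnegative, the Cauchy--Schwarz inequality gives $\EE^{\beta_k''}[f-\uf_s]\to0$.

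We have $\mu+\sigma\beta_k''=0$ on $[s,T]$. So an admissible $X$ with $X_T\ge-f$ satisfies $X_s\ge-\EE^{\beta_k''}[f|\F_s]$. As $\PP^{\beta_k''}=\PP$ on $\F_s$, we obtain
$$\EE[(X_s+\uf_s)^-]\le\EE^{\beta_k''}[f-\uf_s]\to0.$$
Right-continuity extends $X_s+\uf_s\ge0$ to all $s$.

(ii) and (iii). Under {\bf(A3)}, Proposition \ref{prop:mixture} gives
$$\int\Theta_s(\sigma+A^\xi)\,\nu(\dd\xi)\le\inf_{\beta\in\B_s}\EE^\beta[f-\uf_s].$$
The right-hand side is zero by Lemma \ref{lem:density}. Hence
\begin{equation}\label{eq:as}
\sigma+A^\xi\in\G_f\quad\text{for every }\sigma\in(L^\infty_\FF)^{d\times n}\text{ and }\nu\text{-a.e.\ }\xi,
\end{equation}
where the null set may depend on $\sigma$.

By the L\'evy--Ciesielski construction, $\epsilon B$ has the law of $\epsilon tB_T/T+A^\xi_t$, with Gaussian $\xi$ independent of $B_T$ and $a_j=|\epsilon|h_j^{1/2}/2$. Conditioning on $B_T$ proves (ii). In particular, $\G_f$ is dense.

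For (iii), use symmetric signs and the sequence $(a_j)$ of Lemma \ref{lem:modulus}. We have
$$|\Delta_j(t)-\Delta_j(t')|\le2\sqrt{dn}\,a_j\min\{1,|t-t'|/h_j\},$$
so $\|A^\xi\|_\rho$ is bounded uniformly in $\xi$. Given $A\in C^\rho$ and $\epsilon>0$, apply \eqref{eq:as} to $\sigma+A$ and $(\epsilon a_j)$. This proves density. The set in (iii) is a $G_\delta$ because $C^\rho$ embeds continuously in $(L^\infty_\FF)^{d\times n}$.
\end{proof}

\section{Stability and sensitivity}\label{sec:sens}

Throughout this section we assume {\bf(A1)}--{\bf(A2)} and write $\theta=(x,\mu,\sigma)$. We restrict $\theta$ to a small ball in $(0,\infty)\times\cP$, and all constants are uniform on this ball. A process $Z=X+\uf$ is \emph{feasible} for $\theta$ if $X$ is a wealth process for $\theta$ and $Z\ge0$. Integrals with respect to $\uf$ and $\Lambda$ are over intervals $(0,t]$.

Let $V(y):=\sup_{z>0}\{U(z)-zy\}$. Taking $z=y^{-1/(1+q)}$ gives $V(y)\ge-C(1+y^{q/(1+q)})$. With $\gamma:=\max\{1/p,q/(1+q)\}<1$, it follows that
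\begin{equation}\label{eq:growth}
U(z)-V(y)\le C(1+z^\gamma+y^\gamma).
\end{equation}
The left-hand side is at most $zy$, with equality when $y=U'(z)$.

Put $\bar\gamma:=(1+\gamma)/2$. If $X$ is admissible and $X_T+f\ge0$, then $\bar X:=X+1+\|f\|_\infty$ is a $\PP^{-\lambda}$-supermartingale, and $\bar X\ge1$. Since $\lambda$ is bounded, H\"older's inequality gives
\begin{equation}\label{eq:moment}
\EE[\bar X_{\tau'}^{\bar\gamma}|\F_\tau]\le C\bar X_\tau^{\bar\gamma}\qquad\text{for stopping times }\tau\le\tau'\le T.
\end{equation}
For feasible $Z$ we have $1+Z\le\bar X\le C(1+Z)$, so \eqref{eq:moment} also holds with $1+Z$ in place of $\bar X$.

We first construct the optimizer and its dual process.

\begin{lemma}\label{lem:dual}
There is a unique optimal feasible process $Z$, with a unique portfolio $\pi$. The process $Y$ in \eqref{eq:Y} is a supermartingale with a c\`adl\`ag version, and
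$$Y_0\le C,\qquad\inf_tY_t>0,\qquad Y_T=U'(Z_T),\qquad Y\mu+\sigma\zeta=0.$$
Moreover, $\EE[(Y_TZ_T)^{\bar\gamma/\gamma}]\le C$, and
\begin{equation}\label{eq:L}
\textstyle L:=YZ-\int Y\dd\uf=xY_0+\int(Z\zeta+Y\sigma^\top\pi)^\top\dd W
\end{equation}
is a martingale.
\end{lemma}

\begin{proof}
Take a maximizing sequence $X^k$. Passing to convex combinations \cite[Lemma A1.1]{DS}, we may assume that $X^k_T$ converges a.s.\ to some $H_T$. By \eqref{eq:moment} and Fatou's lemma, $\EE[U(H_T+f)]\ge\uu(\theta)$. Put $H_t:=-\uf_t$ for $t<T$. Then $H_\tau\le\liminf_kX^k_\tau$ for all stopping times $\tau\le T$. By Fatou's lemma the superhedging theorem applies to $H$, and it provides an optimizer $Z$. Strict concavity makes $Z_T$ unique.

Set $\eta:=U'(Z_T)$. For $N\in\cN$, the process $Z+\epsilon N$ is feasible with initial wealth $x+\epsilon$. By monotone convergence and the concavity of $\uu$ in $x$,
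$$\EE[\eta N_T]\le\partial_x^+\uu(\theta)\le\frac{\uu(\theta)-U(x/2)}{x/2}\le C.$$
In particular, $\EE[\eta]\le C$ and $Z_T>0$. By \eqref{eq:growth}, $\eta Z_T\le C(1+Z_T^\gamma+\eta^\gamma)$, which gives the stated moment bound. Differentiating along $Z+\epsilon(Z'-Z)$, again by monotone convergence, we obtain
\begin{equation}\label{eq:foc}
\EE[\eta Z_T']\le\EE[\eta Z_T]\quad\text{for all feasible }Z'\text{ with }U(Z_T')\in L^1.
\end{equation}

The class $\cN$ is stable under pasting. Hence the family in \eqref{eq:Y} is upward directed, and $YN$ is a supermartingale for each $N\in\cN$. In particular $Y_{t+}\le Y_t$. Each process $\EE[\eta N_T|\F_t]/N_t$ is continuous, so also $Y_{t+}\ge Y_t$. Thus $Y$ has a c\`adl\`ag version. From $Y_t\ge\EE[\eta|\F_t]$ we get $\inf_tY_t>0$. For constant $\vartheta$, the finite variation part of $YN$ is
$$N[\vartheta^\top(Y\mu+\sigma\zeta)\dd t-\dd\Lambda].$$
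It is nonincreasing for all rational $\vartheta$, which forces $Y\mu+\sigma\zeta=0$.

Let $Z'$, with portfolio $\pi'$, be feasible for $\theta'=\theta+(\Delta x,\Delta\mu,\Delta\sigma)$. It\^o's product rule gives
\begin{equation}\label{eq:ito}
\begin{split}
YZ'={}&\textstyle x'Y_0+\int Y\dd\uf-\int Z'_-\dd\Lambda+\int\pi'^\top(Y\Delta\mu+\Delta\sigma\zeta)\dd t\\
&\textstyle+\int(Z'\zeta+Y\sigma'^\top\pi')^\top\dd W.
\end{split}
\end{equation}
With $\tau_a:=\inf\{t:\uf_t\ge a\}$, every nonnegative measurable process $H$ satisfies
\begin{equation}\label{eq:timechange}
\int_0^TH\,\dd\uf=\int_0^{\|f\|_\infty}H_{\tau_a}\one_{\{\tau_a\le T\}}\,\dd a.
\end{equation}
So $\int_0^TY\dd\uf$ is integrable. Take $Z'=Z$ in \eqref{eq:ito}. The local martingale there has an integrable lower bound, hence is a supermartingale, and
\begin{equation}\label{eq:budget}
\EE[\eta Z_T]+\EE\int_0^TZ_-\dd\Lambda\le xY_0+\EE\int_0^TY\dd\uf.
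\end{equation}

For the converse, take a partition $0=t_0<\dots<t_l=T$ and $N^0,\dots,N^l\in\cN$. Invest $x$ in $N^0$, and invest $\uf_{t_i}-\uf_{t_{i-1}}$ in $N^i$ at time $t_i$. This defines a feasible process with
$$Z'_T=xN^0_T+\sum_{i\ge1}(\uf_{t_i}-\uf_{t_{i-1}})N^i_T/N^i_{t_i}.$$
Since $N^0_T$ has all negative moments, $U(Z_T')$ is integrable. Optimizing over the $N^i$ in \eqref{eq:foc} gives
$$\EE[\eta Z_T]\ge xY_0+\EE\sum_{i\ge1}Y_{t_i}(\uf_{t_i}-\uf_{t_{i-1}}).$$
As the mesh tends to zero, right-continuity and Fatou's lemma yield $\EE[\eta Z_T]\ge xY_0+\EE\int_0^TY\dd\uf$. Comparing with \eqref{eq:budget}, we see that $\int Z_-\dd\Lambda=0$ and that $L$ has constant expectation. So $L$ is a martingale. Finally, $Z_T$ determines $Y$, hence $L$, hence $Z$ and $\pi$.
\end{proof}

We shall pair the primal process of one model with the dual process of another. Their product need not be integrable, so we confine the pair to a region. By \eqref{eq:growth}, \eqref{eq:moment} and Jensen's inequality, there is $K\ge2$ such that
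\begin{equation}\label{eq:K}
\EE[U(Z_T')-V(Y_T)|\F_\tau]\le\tfrac K2\bigl(1+(Z'_\tau)^\gamma+Y_\tau^\gamma\bigr)
\end{equation}
for all stopping times $\tau\le T$. Here and in the next two lemmas, $Y$ is the dual process for $\theta$, and $(Z',\pi')$ is optimal for $\theta'$. Define
$$\cR:=\{(z,y)\in\RR_+^2:zy\le K(1+z^\gamma+y^\gamma)\}.$$

\begin{lemma}\label{lem:energy}
For every $a>0$ and every stopping time $\tau\le T$,
\begin{equation}\label{eq:energy}
\begin{split}
&\EE\Bigl[\int_\tau^T\one_{\{Z'\le a\}}|\pi'|^2\dd t\,\Big|\,\F_\tau\Bigr]\le C(a+a^2),\\
&\EE\Bigl[\int_\tau^T\one_{\{Y\le a\}}(Y+|\zeta|)^2\dd t\,\Big|\,\F_\tau\Bigr]\le Ca^2.
\end{split}
\end{equation}
In particular, $\pi'=0$ a.e.\ on $\{Z'=0\}$. For $M\ge1$,
\begin{equation}\label{eq:bilinear}
\EE\int_0^T\one_{\{(Z',Y)\in\cR,\ Z'\vee Y>M\}}|\pi'|(Y+|\zeta|)\,\dd t\le CM^{-(1-\gamma)/2}.
\end{equation}
Without the restriction $Z'\vee Y>M$, this expectation is at most $C$.
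\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-Z'/a}\in(0,1]$. The process $\uf$ contributes at least $-\|f\|_\infty/a$ in total. Writing $v:=\sigma'^\top\pi'$, the remaining drift is
$$e^{-Z'/a}\Bigl(\frac{|v|^2}{2a^2}-\frac{v\cdot\lambda'}a\Bigr)\ge e^{-Z'/a}\frac{|v|^2}{4a^2}-|\lambda'|^2.$$
Localization gives the first bound in \eqref{eq:energy}. The second follows in the same way from $e^{-Y/a}$, to which $\Lambda$ contributes a nonnegative amount. Letting $a\downarrow0$ gives the assertion on $\{Z'=0\}$.

Let $(z,y)\in\cR$ with $z\vee y\in(2^k,2^{k+1}]$ and $k\ge0$. Then $z\wedge y\le\epsilon_k:=C2^{-k(1-\gamma)}$. We distinguish which coordinate is the larger one.

The process $Y$ exceeds $2^k$ with probability at most $C2^{-k}$. Apply the conditional Cauchy--Schwarz inequality and \eqref{eq:energy} at the first time it does so. The set $\{2^k<Y\le2^{k+1},\,Z'\le\epsilon_k\}$ then contributes at most $C2^{-k}\epsilon_k^{1/2}2^k$.

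By \eqref{eq:moment}, $Z'$ exceeds $2^k$ with probability at most $C2^{-k\bar\gamma}$. In the same way, the set $\{2^k<Z'\le2^{k+1},\,Y\le\epsilon_k\}$ contributes at most $C2^{-k\bar\gamma}2^k\epsilon_k$.

Both bounds are of order $2^{-k(1-\gamma)/2}$. Summing over $k$ with $2^{k+1}>M$ proves \eqref{eq:bilinear}. The set $\{Z'\vee Y\le1\}$ is handled directly by \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\theta'-\theta=(\Delta x,\Delta\mu,\Delta\sigma)$, and set
$$\tau:=\inf\{t:(Z'_t,Y_t)\notin\cR\},\qquad\Phi:=V(Y_T)+Y_TZ_T'-U(Z_T')\ge0.$$
Then
\begin{equation}\label{eq:compare}
\begin{split}
\uu(\theta')-\uu(\theta)+\PP(\tau\le T)&+\EE[\Phi\one_{\{\tau=\infty\}}]\\
&\le Y_0\Delta x+\EE\int_0^{\tau\wedge T}\pi'^\top(Y\Delta\mu+\Delta\sigma\zeta)\,\dd t.
\end{split}
\end{equation}
Consequently, $\uu$ is locally Lipschitz and
\begin{equation}\label{eq:slack}
\PP(\tau\le T)+\EE[\Phi\one_{\{\tau=\infty\}}]\le C\|\theta'-\theta\|.
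\end{equation}
\end{lemma}

\begin{proof}
On $\{\tau\le T\}$, right-continuity gives $Y_\tau Z'_\tau\ge K(1+(Z'_\tau)^\gamma+Y_\tau^\gamma)$. So the right-hand side of \eqref{eq:K} is at most $Y_\tau Z'_\tau-1$ there. On $\{\tau=\infty\}$ we have $U(Z_T')-V(Y_T)=Y_TZ_T'-\Phi$. Hence
$$\uu(\theta')-\EE[V(Y_T)]+\PP(\tau\le T)+\EE[\Phi\one_{\{\tau=\infty\}}]\le\EE[(YZ')_{\tau\wedge T}].$$
By Lemma \ref{lem:energy}, the local martingale in \eqref{eq:ito}, stopped at $\tau$, has an integrable lower bound. It is therefore a supermartingale, and
$$\EE[(YZ')_{\tau\wedge T}]\le x'Y_0+\EE\int_0^TY\dd\uf+\EE\int_0^{\tau\wedge T}\pi'^\top(Y\Delta\mu+\Delta\sigma\zeta)\dd t.$$
By Lemma \ref{lem:dual}, $\EE[V(Y_T)]=\uu(\theta)-xY_0-\EE\int_0^TY\dd\uf$. This proves \eqref{eq:compare}. Its right-hand side is at most $C\|\theta'-\theta\|$ by Lemma \ref{lem:energy}. Exchanging $\theta$ and $\theta'$ gives the Lipschitz property, and then \eqref{eq:slack}.
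\end{proof}

Taking $\theta'=\theta$ in \eqref{eq:slack} shows that the optimal pair $(Z,Y)$ never leaves $\cR$. Thus $|\pi|(Y+|\zeta|)$ is integrable. We turn to the continuity of the optimizers.

\begin{lemma}\label{lem:conv}
Let $\theta_k\to\theta$, and let $Z^k,\pi^k,Y^k,\zeta^k$ correspond to $\theta_k$. Then
$$\sup_t|Z^k_t-Z_t|+\int_0^T|\pi^k-\pi|^2\dd t\to0\quad\text{in probability.}$$
Moreover, $Y^k_0\to Y_0$, and $(Y^k,\zeta^k)\to(Y,\zeta)$ in $\PP\otimes\dd t$-measure on $\{Z>0\}$.
\end{lemma}

\begin{proof}
We use the following fact twice. Let $Q^k$ be continuous local martingales that are supermartingales, with $Q^k_0\to0$ and $Q^k_T\to0$ in $L^1$. By the maximal inequality, $\sup_t|Q^k_t|\to0$ in probability. Hence also $\langle Q^k\rangle_T\to0$ in probability.

\emph{Primal processes.} Apply Lemma \ref{lem:compare} with $\theta'=\theta_k$, and denote the resulting objects by $\tau_k$ and $\Phi_k$. By \eqref{eq:slack}, $\PP(\tau_k\le T)\to0$, and
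$$\Phi_k=U(Z_T)+U'(Z_T)(Z^k_T-Z_T)-U(Z^k_T)\to0$$
in probability. Strict concavity gives $Z^k_T\to Z_T$ in probability.

Let $\tilde L^k:=x_kY_0+\int_0^{\cdot\wedge\tau_k}(Z^k\zeta+Y\sigma_k^\top\pi^k)^\top\dd W$, which is a supermartingale by the previous proof. By \eqref{eq:ito},
$$\tilde L^k_T\ge\ell_k+\int_0^{\tau_k\wedge T}Z^k_-\dd\Lambda,\qquad\text{where }\ \ell_k:=(YZ^k)_{\tau_k\wedge T}-\int_0^TY\dd\uf-e_k.$$
Here $e_k$ is the total variation of the $\dd t$-term of \eqref{eq:ito} up to $\tau_k\wedge T$. Lemma \ref{lem:energy} gives $e_k\to0$ in $L^1$. So $\ell_k\to L_T$ in probability, and the negative parts of the $\ell_k$ are uniformly integrable. Hence $\EE[(L_T-\tilde L^k_T)^+]\to0$. Since $\EE[\tilde L^k_T]\le x_kY_0\to\EE[L_T]$, we get $\tilde L^k_T\to L_T$ in $L^1$. It also follows that $\int_0^{\tau_k\wedge T}Z^k_-\dd\Lambda\to0$ in probability.

Apply the above fact to $\tilde L^k-L$. In view of \eqref{eq:L} and \eqref{eq:ito}, we obtain
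$$\sup_tY_t|Z^k_t-Z_t|+\int_0^T|(Z^k-Z)\zeta+Y(\sigma_k^\top\pi^k-\sigma^\top\pi)|^2\dd t\to0$$
in probability. The first assertion follows, because $\inf_tY_t>0$ and the $\sigma_k$ are uniformly nondegenerate.

\emph{Dual processes.} We have $Y^k_T\to Y_T$ in probability. Fix $t$ and a bounded $\vartheta$, and let $N^k$ and $N$ be the corresponding exponentials in the models $\theta_k$ and $\theta$. By dominated convergence,
$$\EE\Bigl[\bigl(\EE[Y_TN_T/N_t|\F_t]-Y^k_t\bigr)^+\Bigr]\le\EE\bigl[(Y_TN_T/N_t-Y^k_TN^k_T/N^k_t)^+\bigr]\to0.$$
Since $Y_t$ is an increasing limit of such conditional expectations, $\EE[(Y_t-Y^k_t)^+]\to0$.

This extends to stopping times $\tau\le T$. Indeed, let $\tau^l$ be $\tau$ rounded up to a multiple of $h_l$. The supermartingale property of $Y$ and $Y^k$ gives
$$\EE[(Y_\tau-Y^k_\tau)^+]\le\EE[Y_\tau-Y_{\tau^l}]+\EE[(Y_{\tau^l}-Y^k_{\tau^l})^+].$$
Let $k\to\infty$ and then $l\to\infty$. By \eqref{eq:timechange} and dominated convergence, we conclude that $\EE\int_0^T(Y-Y^k)^+\dd\uf\to0$.

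By the moment bound of Lemma \ref{lem:dual}, $Y^k_TZ^k_T\to Y_TZ_T$ in $L^1$. Hence
$$x_kY^k_0+\EE\int_0^TY^k\dd\uf\ \longrightarrow\ xY_0+\EE\int_0^TY\dd\uf.$$
Combined with the one-sided bounds, this gives $Y^k_0\to Y_0$ and $\EE\int_0^T|Y^k-Y|\dd\uf\to0$. So the martingales \eqref{eq:L} for $\theta_k$ converge to $L$ in $L^1$. By the above fact,
$$Y^kZ^k\to YZ,\qquad Z^k\zeta^k+Y^k\sigma_k^\top\pi^k\to Z\zeta+Y\sigma^\top\pi$$
in $\PP\otimes\dd t$-measure. On $\{Z>0\}$ we may divide by $Z^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:C1}]
It remains to prove differentiability. Take two sequences $\theta_k\to\theta$ and $\theta_k'\to\theta$. Let $w^k:=(Y^k,\zeta^k)$ correspond to $\theta_k$, and let $(Z'^k,\pi'^k)$ correspond to $\theta'_k$. Let $\tau_k$ be the exit time of $(Z'^k,Y^k)$ from $\cR$. By \eqref{eq:slack}, $\PP(\tau_k\le T)\to0$. With $w:=(Y,\zeta)$, we claim that
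\begin{equation}\label{eq:L1}
\one_{\{t<\tau_k\}}\,\pi'^k\otimes w^k\to\pi\otimes w\quad\text{in }L^1(\PP\otimes\dd t).
\end{equation}
Let $\varphi:\RR_+\to[0,1]$ be continuous, equal to one on $[0,M]$ and to zero on $[2M,\infty)$. By \eqref{eq:bilinear}, it suffices to prove \eqref{eq:L1} after multiplying the two sides by $\varphi(Z'^k)\varphi(Y^k)$ and $\varphi(Z)\varphi(Y)$, for each fixed $M$.

By \eqref{eq:energy}, the increasing processes $\int\varphi(Z'^k)^2|\pi'^k|^2\dd t$ have conditional increments bounded by a constant $C_M$. The energy inequality bounds the second moments of their terminal values by $2C_M^2$. With Lemma \ref{lem:conv}, this gives
$$\varphi(Z'^k)\pi'^k\to\varphi(Z)\pi\quad\text{in }L^2(\PP\otimes\dd t).$$
The processes $\one_{\{t<\tau_k\}}\varphi(Y^k)w^k$ are bounded in $L^2(\PP\otimes\dd t)$ by \eqref{eq:energy}. They converge in measure to $\varphi(Y)w$ on $\{Z>0\}$, and $\pi=0$ a.e.\ outside this set. The product of two such sequences converges in $L^1$. This proves \eqref{eq:L1}.

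Denote the right-hand side of \eqref{eq:derivative} by $\ell_\theta(\Delta x,\Delta\mu,\Delta\sigma)$. By \eqref{eq:compare}, \eqref{eq:L1} and $Y^k_0\to Y_0$,
$$\uu(\theta'_k)-\uu(\theta_k)\le\ell_\theta(\theta_k'-\theta_k)+o(\|\theta'_k-\theta_k\|).$$
Exchanging the two sequences gives the opposite inequality. Thus $\uu$ is Fr\'echet differentiable at $\theta$, with derivative $\ell_\theta$. If $\theta'_k=\theta_k$, then $\tau_k=\infty$ a.s., and \eqref{eq:L1} shows that $\ell_{\theta_k}\to\ell_\theta$ in norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stability}]
We have $u\ge\uu$ everywhere, with equality when $\sigma\in\G_f$, and $\uu$ is continuous. So the lower limit in (i) and the sufficiency in (ii) follow from Theorem \ref{th:collapse}. The necessity in (ii) is Example 2.

It remains to prove upper semicontinuity. Let $m_k\to m$ be such that $u(x,m_k)$ converges. Choose $X^k$ admissible in $m_k$, with $X^k_0=x$ and $\EE[U(X^k_T+f)]\ge u(x,m_k)-1/k$. Fix $M\ge1$ and put $g_k:=X^k_T\wedge M\in[-f,M]$. By {\bf(A1)} and \eqref{eq:moment},
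$$\EE[U(g_k+f)]\ge u(x,m_k)-1/k-CM^{\gamma-\bar\gamma}.$$
Along a subsequence, $g_k\to g$ weakly in $L^2$. On the set $\{-f\le g\le M\}$, the functional $g\mapsto\EE[U(g+f)]$ is concave, and upper semicontinuous by Fatou's lemma. It is therefore weakly upper semicontinuous, and
$$\EE[U(g+f)]\ge\lim_ku(x,m_k)-CM^{\gamma-\bar\gamma}.$$

Let $\beta$ be bounded with $\mu+\sigma\beta=0$, and put $\beta_k:=\beta-\sigma_k^+(\mu_k+\sigma_k\beta)$. Then $\mu_k+\sigma_k\beta_k=0$ and $\beta_k\to\beta$ uniformly. So the densities converge in $L^2$, and $\EE^\beta[g]=\lim_k\EE^{\beta_k}[g_k]\le x$. Every equivalent local martingale measure for $m$ has a drift $-\lambda+v$ with $\sigma v=0$. Truncating $v$ and using Scheff\'e's lemma, we see that it is a limit in total variation of such measures $\PP^\beta$. By the superhedging theorem, $g$ is dominated by an admissible terminal wealth with initial value $x$. Hence $\EE[U(g+f)]\le u(x,m)$, and we let $M\to\infty$.
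\end{proof}

\section{A final discussion}\label{sec:final}

Our results give a sensitivity analysis with no condition on the kernel, provided that one expands around $\uu$. Assume {\bf(A1)}--{\bf(A2)}, and fix $x>0$, $m\in\cP$, a bounded $\Delta\mu$ and a sequence $0\ne\epsilon_k\to0$. By Theorems \ref{th:collapse} and \ref{th:C1}, for Wiener-almost every path $B$,
$$u(x,\mu+\epsilon_k\Delta\mu,\sigma+\epsilon_kB)=\uu(x,m)+\epsilon_k\,\EE\int_0^T\pi^\top(Y\Delta\mu+B\zeta)\,\dd t+o(\epsilon_k).$$
Similarly, $u$ and $\uu$ have the same infimum over any open set of models. As $\epsilon\downarrow0$, this gives
$$\inf_{\|\Delta\mu\|_\infty<\epsilon,\ \|\Delta\sigma\|_\infty<\epsilon}u(x,\mu+\Delta\mu,\sigma+\Delta\sigma)=\uu(x,m)-\epsilon\,\EE\int_0^T|\pi|(Y+|\zeta|)\,\dd t+o(\epsilon).$$
The loss from misspecification therefore has a term of order zero, namely $u(x,m)-\uu(x,m)$. A weak perturbation does not detect this term, since it leaves the admissible wealth processes and the null sets unchanged. In \cite{BS}, weak and strong perturbations were found to differ in their derivatives. With an endowment and a moving kernel, they can already differ in their limits.

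We end with what has not been proved. When \eqref{eq:dini} fails, we do not identify the lower envelope of $u$ in $C^\rho$ for general $f$. We do not claim that $u$ itself is differentiable at its points of continuity, although there it is touched from below by the $C^1$ function $\uu$. Finally, the coefficients and the endowment are bounded throughout. The Heston-type example of \cite{Weston} is thus not formally a special case, although its limit has the form of $\uu$.

\appendix
\section{Two elementary lemmas}

\begin{lemma}\label{lem:density}
Under {\bf(A2)}, $\inf_{\beta\in\B_s}\EE^\beta[f-\uf_s]=0$ for every $s\in[0,T)$.
\end{lemma}

\begin{proof}
Let $H:=\{f<\uf_s+\epsilon\}$. By the maximality of $\uf_s$, we have $\PP(H|\F_s)>0$ a.s. For $\delta>0$ put $\varphi:=(\one_H+\delta)/(\PP(H|\F_s)+\delta)$. Then
$$\EE[\varphi(f-\uf_s)]\le\epsilon+\|f\|_\infty\,\EE\Bigl[\frac{\delta}{\PP(H|\F_s)+\delta}\Bigr],$$
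and the right-hand side tends to $\epsilon$ as $\delta\downarrow0$. Since $\varphi>0$ and $\EE[\varphi|\F_s]=1$, martingale representation gives $\varphi=\E(\int\beta^\top\dd W)_T$ with $\beta=0$ on $[0,s)$. The densities associated with $\beta\one_{\{|\beta|\le k\}}\in\B_s$ converge to $\varphi$ in probability. By Scheff\'e's lemma they converge in $L^1$.
\end{proof}

\begin{lemma}\label{lem:modulus}
Let $\rho$ be a modulus satisfying \eqref{eq:dini}. There are numbers $0\le a_j\le h_j^{1/2}$ such that $\sum_ja_jh_j^{-1/2}=\infty$ and
$$\sum_ja_j\min\{1,h/h_j\}\le\rho(h)\qquad\text{for all }h\in[0,T].$$
\end{lemma}

\begin{proof}
Let $p_j$ be the slope of the chord of $\rho$ over $[h_{j+1},h_j]$, and put $p_{-1}:=0$. By concavity and monotonicity, $b_j:=(p_j-p_{j-1})h_j\ge0$. The function $h\mapsto\sum_jb_j\min\{1,h/h_j\}$ is the piecewise linear interpolation of $\rho$ at the points $h_l$, so it is at most $\rho$. Moreover,
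$$\infty=\sum_l\rho(h_l)h_l^{-1/2}=\sum_jb_j\sum_lh_l^{-1/2}\min\{1,h_l/h_j\}\le C\sum_jb_jh_j^{-1/2}.$$
It suffices to take $a_j:=\min\{b_j,h_j^{1/2}\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} R. J. Aumann and M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{Back} K. Back. Insider trading in continuous time. \emph{Rev. Financ. Stud.} 5, 1992.
\bibitem{BS} J. Backhoff Veraguas and F. J. Silva. Sensitivity analysis for expected utility maximization in incomplete Brownian market models. arXiv:1504.02734.
\bibitem{BCJ} E. N. Barron, P. Cardaliaguet and R. Jensen. Conditional essential suprema with applications. \emph{Appl. Math. Optim.} 48, 2003.
\bibitem{BNP} D. Bartl, A. Neufeld and K. Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248.
\bibitem{CPT} J. Cvitani\'c, H. Pham and N. Touzi. Super-replication in stochastic volatility models under portfolio constraints. \emph{J. Appl. Probab.} 36, 1999.
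\bibitem{CSW} J. Cvitani\'c, W. Schachermayer and H. Wang. Utility maximization in incomplete markets with random endowment. \emph{Finance Stoch.} 5, 2001.
\bibitem{DS} F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} 300, 1994.
\bibitem{DN} Y. Dolinsky and A. Neufeld. Super-replication in fully incomplete markets. \emph{Math. Finance} 28, 2018.
\bibitem{EKJ} N. El Karoui and M. Jeanblanc-Picqu\'e. Optimization of consumption with labor income. \emph{Finance Stoch.} 2, 1998.
\bibitem{HP} H. He and H. Pag\`es. Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom. Theory} 3, 1993.
\bibitem{HS} F. Hubalek and W. Schachermayer. The limitations of no-arbitrage arguments for real options. \emph{Int. J. Theor. Appl. Finance} 4, 2001.
\bibitem{KZ} C. Kardaras and G. \v{Z}itkovi\'c. Stability of the utility maximization problem with random endowment in incomplete markets. \emph{Math. Finance} 21, 2011.
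\bibitem{Kr} D. Kramkov. Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. \emph{Probab. Theory Related Fields} 105, 1996.
\bibitem{KS} D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9, 1999.
\bibitem{LMZ} K. Larsen, O. Mostovyi and G. \v{Z}itkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance Stoch.} 22, 2018.
\bibitem{LSZ} K. Larsen, H. M. Soner and G. \v{Z}itkovi\'c. Facelifting in utility maximization. \emph{Finance Stoch.} 20, 2016.
\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c. Stability of utility-maximization in incomplete markets. \emph{Stochastic Process. Appl.} 117, 2007.
\bibitem{Merton} R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3, 1971.
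\bibitem{MS19} O. Mostovyi and M. S\^{\i}rbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.} 23, 2019.
\bibitem{MS20} O. Mostovyi and M. S\^{\i}rbu. Optimal investment and consumption with labor income in incomplete markets. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{MS24} O. Mostovyi and M. S\^{\i}rbu. Quadratic expansions in optimal investment with respect to perturbations of the semimartingale model. \emph{Finance Stoch.} 28, 2024.
\bibitem{SY} C. Stricker and M. Yor. Calcul stochastique d\'ependant d'un param\`etre. \emph{Z. Wahrsch. Verw. Gebiete} 45, 1978.
\bibitem{Weston} K. Weston. Stability of utility maximization in nonequivalent markets. \emph{Finance Stoch.} 20, 2016.
\bibitem{Young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\end{thebibliography}

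\end{document}
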